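\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, hyperref}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathbb C}

\begin{document}

\title{A polynomial inverse theorem for the product test,\\ and the depth of neural networks for image classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}

A class of images has an efficient deep neural network representation if its indicator function has low rank across rectangular regions. We ask what structure is forced by even one large singular value across a random region. In the language of physics, we ask which states pass the product test with a small probability $\delta$. We prove that any such state has weight $\poly\delta$ within Hamming distance $O(\log(2/\delta))$ of a single product state. The constants depend on neither the number of sites nor the local dimension. Previous analyses of the test require $\delta>1/2$. As a consequence, for every classification problem on $n\times n$ images with randomly shuffled pixels, all but $O(\log\log n)$ layers of a polynomial-size convolutional arithmetic circuit can be replaced by one layer of polynomial size, at an arbitrarily small constant cost in accuracy. In contrast, low rank across rectangles alone can require $\Omega(\log n/\log\log n)$ layers.

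\end{abstract}

\section{Introduction}

Consider black-and-white images with $N=n^2$ pixels, where $n$ is a power of two. A class of images is described by its indicator function $f:\{0,1\}^N\to\{0,1\}$. For a region (any set of pixels) $A$, let $F_A$ be the matrix of values of $f$, with rows and columns indexed by the configurations inside and outside $A$. Huang \cite{Hua17} argued that for classes such as handwritten digits, $\rank F_A$ is polynomial in the perimeter $|\partial A|$ whenever $A$ is a rectangle. He deduced that $f$ is computed by a convolutional arithmetic circuit (ConvAC) with $\poly n$ channels and $2\log_2n$ pooling layers.

This argument combines low rank with the geometry of the plane. To find out which of the two the depth is exploiting, we remove the geometry and let $A$ be a uniformly random set of pixels. Regard $f/\|f\|$ as a quantum state $\rho$, and let $\rho_A$ be its reduced density matrix on $A$. If the ranks are at most $r$, then
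\begin{equation} \label{delta}
\delta(\rho):=\E_A\tr\rho_A^2
\end{equation}
is at least $1/r$. For an indicator function, $\delta$ is the probability that two random members of the class both remain members after exchanging a random region. For a general state, it is the acceptance probability of the product test \cite{MKB05, HM13}. The test is well understood for $\delta>1/2$ \cite{HM13, SW22, BJW26}, but we need $\delta=1/\poly n$.

Our main result (Theorem \ref{t1}) covers all values of $\delta$. For a product state $\phi$, let $D_\phi$ be the observable that counts the sites found orthogonal to $\phi$. We prove that
\begin{equation}
\delta(\rho)^C\le\max_\phi\tr(\rho\,2^{-D_\phi})\le\delta(\rho)^{1/2}
\end{equation}
for an absolute constant $C$. Thus, up to a polynomial, the only way to pass the test is to have weight near a product state.

We then apply this to neural networks. With no assumption on $f$, we show that once the pixels are shuffled, polynomial-size networks with $O(\log\log n)$ layers are essentially as accurate as the network of Ref. \cite{Hua17} (Theorem \ref{t2}). In particular, if the rank condition of Ref. \cite{Hua17} holds for all regions, the depth can be reduced exponentially. If it holds only for rectangles, nearly the full depth may be necessary (Theorem \ref{t3}).

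\section{Merging copies} \label{s2}

In this section, we analyze a process that merges many copies of a state into a system that is symmetric at every site. We show that with sufficient probability, little has to be discarded along the way.

Let $\rho$ be a density matrix on $N$ sites, each a qudit $\CC^d$ with $d\ge2$. Let $\tau_{ab}$ be the swap of qudits $a,b$. Expanding the tensor product shows that
\begin{equation} \label{test}
\delta(\rho)=\tr\left[(\rho\otimes\rho)\bigotimes_{i=1}^N\frac{I+\tau^{(i)}}2\right],
\end{equation}
where $\tau^{(i)}$ swaps the two copies of site $i$. Throughout, we fix the constants
\begin{equation}
K=2^{31},\quad\beta=1/(44K).
\end{equation}

For a partition $\kappa$ with at most $d$ rows, let $V_\kappa$ be the corresponding irreducible representation of $U(d)$, and let $J(\kappa)=|\kappa|-\kappa_1$ be the number of boxes below the first row. Write $\Sym^u=V_{(u)}$ for the symmetric subspace of $u$ qudits. Besides Schur--Weyl duality, we use the following standard facts \cite{FH91, OV96}.

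(R1) If $V_\kappa$ occurs in $V_\lambda\otimes V_\nu$, then $\lambda_1\le\kappa_1\le\lambda_1+\nu_1$. The representation $V_{\lambda+\nu}$ always occurs. Moreover, $\Sym^u\otimes\Sym^v=\bigoplus_{j=0}^{\min(u,v)}V_{(u+v-j,j)}$.

(R2) On the $\kappa$-isotypic component of $G$ qudits, $\sum_{b\neq a}\tau_{ab}\le\kappa_1-1$ for each fixed $a$. (The eigenvalues of this Jucys--Murphy element are contents of boxes of $\kappa$.) If $\kappa=(G-j,j)$, then $\sum_{a<b}(I-\tau_{ab})=j(G-j+1)$ on this component.

We first compare a product of noncommuting exponentials with the exponential of the sum. The comparison has no prefactor, so it can be multiplied over any number of sites.

\begin{lemma} \label{l1}
Let $S_0,\ldots,S_{K-1}$ be disjoint sets of at most $m$ qudits each, and
\begin{equation} \label{lap}
L_k=\sum_{a\in S_0,\,b\in S_k}(I-\tau_{ab}),\quad k=1,\ldots,K-1.
\end{equation}
Suppose a subspace $\mathcal K$ is invariant under every $L_k$, and $\sum_kL_k\ge\lambda$ on $\mathcal K$. Then the restriction of $e^{-\beta L_1/m}\cdots e^{-\beta L_{K-1}/m}$ to $\mathcal K$ has norm at most $e^{-\beta\lambda/(2m)}$.
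\end{lemma}

\begin{proof}
Call each pair $\alpha=(a,b)$ in Eq. (\ref{lap}) an edge, and let $q_\alpha=(I-\tau_{ab})/2$, which is a projector. Each edge meets at most $Km$ edges, including itself. Put $M_k=\beta L_k/m$ and $M=\sum_kM_k=(2\beta/m)\sum_\alpha q_\alpha$. For $0\le t\le1$, the operator $U(t)=e^{-tM_1}\cdots e^{-tM_{K-1}}$ satisfies
\begin{equation}
U'(t)=-\tilde M(t)U(t),\quad\tilde M(t)=\sum_ke^{-t\ad M_1}\cdots e^{-t\ad M_{k-1}}(M_k).
\end{equation}
Expand $\tilde M(t)$ in powers of $t$. The constant term is $M$. The term of order $p\ge1$ is a combination of nested commutators $[q_{\alpha_1},[\ldots,[q_{\alpha_p},q_{\alpha_0}]]]$. Such a commutator vanishes unless the edges $\alpha_0,\ldots,\alpha_p$ are connected. It is a signed sum of $2^p$ products, each of which begins and ends with one of the projectors. By the Cauchy--Schwarz inequality, its expectation $\langle\cdot\rangle$ in any vector has absolute value at most $2^p\sum_{l=0}^p\langle q_{\alpha_l}\rangle$.

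This bound and the connectivity condition are symmetric in the edges. The coefficients $1/(p_1!\cdots p_{k-1}!)$ from the exponentials may therefore be replaced by $1/p!$, if we sum over all connected tuples $(\alpha_0,\ldots,\alpha_p)$. By Cayley's formula for spanning trees, at most $(p+1)^{p-1}(Km)^p$ such tuples have a given edge in a given position. Hence, the expectation of the term of order $p$ has absolute value at most
\begin{equation}
\frac{2^p}{p!}\left(\frac{2\beta}m\right)^{p+1}(p+1)^p(Km)^p\sum_\alpha\langle q_\alpha\rangle\le(4e\beta K)^p\langle M\rangle\le4^{-p}\langle M\rangle,
\end{equation}
where we used $(p+1)^p\le e^pp!$. Summing over $p$ gives $\operatorname{Re}\langle\tilde M(t)\rangle\ge\langle M\rangle/2$. For $x\in\mathcal K$, the vector $U(t)x$ stays in $\mathcal K$, so that $\frac d{dt}\|U(t)x\|^2\le-(\beta\lambda/m)\|U(t)x\|^2$. Integrate from $0$ to $1$.
\end{proof}

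We now define the process. A \emph{block of size $m$} has one register for each site. A register has Hilbert space $\bigoplus_{u=0}^m\Sym^u$, and $u$ is called its occupation. The \emph{energy} of a block with occupations $u_1,\ldots,u_N$ is
\begin{equation}
\mathcal E=\sum_{i=1}^N(m-u_i^2/m).
\end{equation}
Two blocks of size $m$ are \emph{merged} into one of size $2m$ by doing the following at every site. Measure the two occupations $u,v$ and the index $j$ in (R1). Embed $V_{(u+v-j,j)}$ into $\Sym^{u+v-2j}\otimes V_{(j,j)}$ by a $U(d)$-equivariant isometry, which exists by (R1). Trace out the second factor. The new occupation is $u+v-2j$.

\begin{lemma} \label{l2}
Suppose several registers at one site, with given occupations summing to $G$, are merged in rounds into one register of occupation $w$. Measuring the isotypic component $\kappa$ of the $G$ input qudits beforehand does not change the distribution of outcomes, and with certainty
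\begin{equation}
J(\kappa)\le G-w\le2J(\kappa).
\end{equation}
\end{lemma}

\begin{proof}
Postpone the partial traces. A sequence of outcomes $j_1,j_2,\ldots$ then corresponds to an equivariant map $R$ into $\Sym^w\otimes\bigotimes_tV_{(j_t,j_t)}$, where $2\sum_tj_t=G-w$. The operator $R^\dagger R$ commutes with $U(d)$, and hence with the isotypic projectors. By (R1), $R$ vanishes on the $\kappa$-component unless $w\le\kappa_1\le w+\sum_tj_t=(G+w)/2$.
\end{proof}

Since these operators act on one site, the lemma applies jointly to all sites of an entangled input.

View $\rho_0=\rho$ as a block of size $1$ with all occupations equal to $1$. Let $\rho_{\ell+1}$ be the result of merging two independent copies of $\rho_\ell$. Every $\rho_\ell$ commutes with the occupations. Define
\begin{equation}
Z_\ell=\tr(\rho_\ell e^{-\beta\mathcal E}),\quad a_\ell=-2^{-\ell}\ln Z_\ell,\quad\Delta_\ell=a_{\ell+1}-a_\ell.
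\end{equation}
One may think of $a_\ell$ as a free energy per copy. The next lemma is the heart of the proof. It says that $31$ rounds of merging cost at most $16$ times as much as the first of them.

\begin{lemma} \label{l3}
For every $\ell\ge0$, we have $\Delta_\ell\ge0$ and
\begin{equation} \label{rec}
\Delta_\ell+\Delta_{\ell+1}+\cdots+\Delta_{\ell+30}\le16\Delta_\ell.
\end{equation}
\end{lemma}

\begin{proof}
Let $m=2^\ell$, and consider the state $\xi=\rho_\ell e^{-\beta\mathcal E}/Z_\ell$. Merge $2^p$ independent copies of $\xi$ in $p$ rounds, and let $X_p$ be the final energy minus the sum of the initial energies. By definition,
\begin{equation} \label{ratio}
\E e^{-\beta X_p}=Z_{\ell+p}/Z_\ell^{2^p}=e^{-2^pm(a_{\ell+p}-a_\ell)}.
\end{equation}

\emph{Step 1: Two blocks.} A site with outcomes $u,v,j$ contributes to $X_1$ the amount
\begin{equation} \label{two}
\frac{u^2+v^2}m-\frac{(u+v-2j)^2}{2m}=\frac{(u-v)^2+4j(u+v-j)}{2m}\ge\frac{(u-v)^2}{2m}+\frac{j(u+v-j+1)}m.
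\end{equation}
In particular, $X_1\ge0$ and $\Delta_\ell\ge0$. Let $Y$ be the observable on two blocks obtained by summing the right-hand side over the sites. Swaps within a register act trivially. Thus, by (R2), $j(u+v-j+1)$ is exactly the operator (\ref{lap}) between the two registers.

\emph{Step 2: A star of blocks.} Take $K$ copies of $\xi$, numbered $0,\ldots,K-1$, and let $Y_k$ be $Y$ acting on blocks $0$ and $k$. The operator $\Gamma=\tr_k[(I\otimes\xi)e^{-\beta Y_k}]$ on block $0$ is positive semidefinite and independent of $k$. Jensen's inequality and Step 1 give
\begin{equation} \label{low}
\tr(\xi^{\otimes K}e^{-\beta Y_1}\cdots e^{-\beta Y_{K-1}})=\tr(\xi\Gamma^{K-1})\ge(\tr\xi\Gamma)^{K-1}\ge e^{-2Km\Delta_\ell}.
\end{equation}

The operator $e^{-\beta Y_1}\cdots e^{-\beta Y_{K-1}}$ is a tensor product over the sites. At one site, it preserves the subspace $\mathcal K$ with given occupations $u_0,\ldots,u_{K-1}$ and given isotypic component $\kappa$ of the $G=\sum_ku_k$ qudits. Let $S_k$ be the set of qudits in register $k$. For a unit vector in $\mathcal K$, symmetry within $S_0$ and (R2) imply
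\begin{equation}
\Big\langle\sum_kL_k\Big\rangle=\sum_{a\in S_0}\Big\langle\sum_{b\neq a}(I-\tau_{ab})\Big\rangle\ge u_0(G-\kappa_1)=u_0J(\kappa).
\end{equation}
By Lemma \ref{l1}, the factor at this site has norm at most $e^{-\beta\Phi}$ on $\mathcal K$, where
\begin{equation}
\Phi=\frac{\sum_k(u_k-u_0)^2+u_0J(\kappa)}{2m}.
\end{equation}
Measure the occupations and $\kappa$ at every site of $\xi^{\otimes K}$, and let $\Phi_i$ be the resulting value at site $i$. Bounding the left-hand side of Eq. (\ref{low}) on each joint eigenspace, we obtain
\begin{equation} \label{star}
\E e^{-\beta\sum_i\Phi_i}\ge e^{-2Km\Delta_\ell}.
\end{equation}

\emph{Step 3: Merging the star.} Now merge the same $K$ blocks in $31$ rounds. Let $w$ be the final occupation at a site. We have $w^2/K\ge2u_0w-Ku_0^2$, and $w\ge G-2J(\kappa)$ by Lemma \ref{l2}. The contribution of the site to $X_{31}$ is therefore
\begin{equation}
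\frac{\sum_ku_k^2-w^2/K}m\le\frac{\sum_k(u_k-u_0)^2+4u_0J(\kappa)}m\le8\Phi.
\end{equation}
By Jensen's inequality and Eq. (\ref{star}),
\begin{equation}
\E e^{-\beta X_{31}}\ge\big(\E e^{-\beta\sum_i\Phi_i}\big)^8\ge e^{-16Km\Delta_\ell}.
\end{equation}
Comparing with Eq. (\ref{ratio}) for $p=31$ proves Eq. (\ref{rec}).
\end{proof}

\begin{lemma} \label{l4}
For every $\ell\ge0$, we have $Z_\ell\ge\delta(\rho)^{16\cdot2^\ell}$.
\end{lemma}

\begin{proof}
By Lemma \ref{l3}, the $30$ terms following $\Delta_\ell$ sum to at most $15\Delta_\ell$, so one of them is at most $\Delta_\ell/2$. Hence, there are indices $0=\ell_0<\ell_1<\cdots$ with $\ell_{t+1}\le\ell_t+30$ and $\Delta_{\ell_t}\le2^{-t}\Delta_0$. Applying Eq. (\ref{rec}) at each of them gives $\sum_\ell\Delta_\ell\le32\Delta_0$.

Clearly, $a_0=0$. By Eq. (\ref{test}), the first merge has $j=0$ at all sites with probability $\delta(\rho)$, and in that case the energy is zero. Thus, $Z_1\ge\delta(\rho)$ and $a_\ell\le32\Delta_0\le16\ln(1/\delta(\rho))$.
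\end{proof}

\section{Inverse theorem} \label{s3}

In this section, we extract a product state from the merging process. For a product state $\phi=\phi_1\otimes\cdots\otimes\phi_N$ with unit vectors $\phi_i\in\CC^d$, let
\begin{equation}
D_\phi=\sum_{i=1}^N(I-\phi_i\phi_i^\dagger),
\end{equation}
where the $i$th term acts on site $i$. The \emph{ball of radius $k$} around $\phi$ is the span of the eigenvectors of $D_\phi$ with eigenvalue at most $k$.

\begin{theorem} \label{t1}
There is an absolute constant $C\le2^{40}$ such that for all $N,d$ and every density matrix $\rho$ on $(\CC^d)^{\otimes N}$,
\begin{equation}
\delta(\rho)^C\le\max_\phi\tr(\rho\,2^{-D_\phi})\le\delta(\rho)^{1/2}.
\end{equation}
In particular, if $\delta(\rho)\ge\theta$, then $\rho$ has weight at least $\theta^C/2$ in a ball of radius $\log_2(2\theta^{-C})$.
\end{theorem}

\begin{proof}
Let $\phi_A=\bigotimes_{i\in A}\phi_i$. Since $2^{-D_\phi}=\bigotimes_i(I+\phi_i\phi_i^\dagger)/2$,
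\begin{equation}
\tr(\rho\,2^{-D_\phi})=\E_A\,\phi_A^\dagger\rho_A\phi_A\le\E_A(\tr\rho_A^2)^{1/2}\le\delta(\rho)^{1/2}.
\end{equation}

For the lower bound, let $m=2^\ell$, and let $J_i$ be the observable $J(\kappa)$ on the $m$ copies of site $i$. When $m$ copies of $\rho$ are merged, Lemma \ref{l2} shows that site $i$ ends with energy $m-w^2/m\ge m-w\ge J_i$. By Lemma \ref{l4},
\begin{equation} \label{jj}
\delta(\rho)^{16m}\le Z_\ell\le\tr\Big[\rho^{\otimes m}\bigotimes_ie^{-\beta J_i}\Big].
\end{equation}
Let $z$ be a uniformly random unit vector in $\CC^d$. The operator $\E_z(e^{-\beta(I-zz^\dagger)})^{\otimes m}$ commutes with $U(d)$ and with permutations. On the $\kappa$-component it is therefore the scalar
\begin{equation}
\frac{s_\kappa(1,e^{-\beta},\ldots,e^{-\beta})}{\dim V_\kappa}\ge\frac{e^{-\beta J(\kappa)}}{(m+1)^{d^2}}.
\end{equation}
Here, the Schur polynomial $s_\kappa$ is the character of $V_\kappa$. We kept only its highest-weight monomial, and bounded $\dim V_\kappa$ by Weyl's dimension formula. Using this inequality at every site in Eq. (\ref{jj}),
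\begin{equation}
\delta(\rho)^{16m}\le(m+1)^{Nd^2}\max_\phi\big[\tr(\rho e^{-\beta D_\phi})\big]^m.
\end{equation}
Take $m$th roots and let $\ell\to\infty$. We find a $\phi$ with $\tr(\rho e^{-\beta D_\phi})\ge\delta(\rho)^{16}$. Jensen's inequality then gives the lower bound with $C=16\ln2/\beta<2^{40}$. For the last assertion, note that $2^{-D_\phi}\le\Pi+2^{-k}$, where $\Pi$ projects onto the ball of radius $k$.
\end{proof}

The product test is usually compared with the overlap $\omega(\rho)=\max_\phi\phi^\dagger\rho\phi$. Theorem \ref{t1} determines how far apart the two quantities can be.

\begin{corollary} \label{c1}
$e^{-1}\delta(\rho)^{C\log_2(Nd)}\le\omega(\rho)\le\delta(\rho)^{1/2}$. The exponent $O(\log N)$ is optimal for qubits.
\end{corollary}

\begin{proof}
The upper bound follows from $\phi\phi^\dagger\le2^{-D_\phi}$. For the maximizer $\phi$ in Theorem \ref{t1}, Jensen's inequality gives $\tr(\rho(Nd)^{-D_\phi})\ge\delta(\rho)^{C\log_2(Nd)}$. Evaluating this trace in a product eigenbasis of $D_\phi$ bounds it by $\omega(\rho)(1+1/N)^N\le e\,\omega(\rho)$.

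For optimality, take $q$ pairs of qubits in the uniform superposition of the $q$ configurations where one pair is $11$ and the others are $00$. On average, a quarter of the pairs are disjoint from $A$. The all-zero entry of $\rho_A$ thus has mean $1/4$, and $\delta\ge1/16$. The squared overlap with the product state proportional to $\bigotimes_i(1,a_i)\otimes(1,b_i)$ is at most
\begin{equation}
\frac{|\sum_ia_ib_i|^2}{q(1+\|a\|^2)(1+\|b\|^2)}\le\frac1q.
\end{equation}
Such states are dense among product states, so $\omega\le1/q$. Now take $s\le q$ independent copies on $N=2qs$ qubits. Then $\delta\ge16^{-s}$, whereas $\omega\le q^{-s}\le\delta^{\Omega(\log N)}$.
\end{proof}

The example also shows that the ball in Theorem \ref{t1} cannot be replaced by its center. Iterating the theorem decomposes an arbitrary function into polynomially many pieces in small balls, and a remainder that is nearly orthogonal to all low-rank matrices across most regions. For a vector $y$, we write $\|y\|$ for the Euclidean norm and $\|y\|_A$ for the largest singular value of $y$ reshaped across $A$.

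\begin{corollary} \label{c2}
For any unit vector $f$ and $0<\theta<1$, we can write $f=v_1+\cdots+v_T+y$ with $T\le2\theta^{-C-1}$ and $\|v_t\|,\|y\|\le1$, such that each $v_t$ lies in a ball of radius $k=\log_2(2\theta^{-C})$, and $\E_A\|y\|_A^4\le\theta$.
\end{corollary}

\begin{proof}
Start with $y=f$. If $\E_A\|y\|_A^4>\theta$, then $\|y\|^2>\theta$ and the state $y/\|y\|$ has $\delta>\theta$. By Theorem \ref{t1}, the projection of $y$ onto some ball of radius $k$ has squared norm at least $\theta^{C+1}/2$. Take this projection as the next $v_t$ and subtract it from $y$. Each step decreases $\|y\|^2$ by $\|v_t\|^2$.
\end{proof}

\section{Neural network representation} \label{s4}

In this section, we prove that almost all layers of a deep network can be collapsed when the pixels are shuffled. From now on, $d=2$.

A ConvAC \cite{CSS16} is specified by a rooted tree whose leaves are the pixels. A leaf outputs $(1~0)$ or $(0~1)$ according to its color. An internal node applies a linear map to the output of each child ($1\times1$ convolution), multiplies the resulting vectors entrywise (pooling), and applies another linear map. All weights are real and may depend on the node. The root outputs a number. The \emph{number of channels} is the largest length of any of these vectors, and the \emph{depth} is the height of the tree. The \emph{support} of a node is the set of pixels below it.

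The function $g$ computed by the network is linear in the pooled vector of any one node, with coefficients depending only on the pixels outside its support. Hence, with $r$ channels,
\begin{equation} \label{cut}
\rank G_A\le r\quad\text{if $A$ is a union of supports of children of one node,}
\end{equation}
where $G_A$ is $g$ reshaped across $A$. The network of Ref. \cite{Hua17} uses the complete binary tree, of depth $\log_2N$. The \emph{shuffled tree} is this tree with the pixels assigned to the leaves by a uniformly random permutation $\pi$.

\begin{theorem} \label{t2}
Let $f:\{0,1\}^N\to\mathbb R$ be arbitrary, $r\ge1$, and $0<\eta\le1/2$. Every ConvAC $g$ with $r$ channels on the shuffled tree can be replaced by a ConvAC $g'$ with $\poly(nr/\eta)$ channels and depth at most
\begin{equation}
2\log_2\log_2(nr/\eta)+\log_2(1/\eta)+O(1),
\end{equation}
in such a way that
\begin{equation} \label{excess}
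\|f-g'\|^2\le\|f-g\|^2+\eta_\pi\|f\|^2,\quad\E_\pi\eta_\pi\le\eta,
\end{equation}
where $\eta_\pi\ge0$ does not depend on $g$. The network $g'$ keeps the top layers of $g$, and has a single pooling layer in place of all the others.
\end{theorem}

Note that $g$ may be chosen with full knowledge of $f$ and $\pi$. The idea is that a sparse random window rarely contains two of the few sites at which a vector in a ball differs from the center. Applying this to each piece in Corollary \ref{c2} separately would lose a factor polynomial in $T$, and would save only a constant factor in depth. The following lemma loses only $\log^2T$. We write $D_{t,A}$ for the part of $D_{\phi_t}$ acting on $A$.

\begin{lemma} \label{l5}
Let $h=v_1+\cdots+v_T$, where $\|h\|\le2$, $\|v_t\|\le1$, and $v_t$ lies in the ball of radius $k$ around a product state $\phi_t$. For each region $A$, let $P_A$ be a projector acting on $A$ whose range contains the subspaces $D_{t,A}\le1$ for all $t$. If $2\le B\le N$ is a power of two and $A$ is a uniformly random set of $N/B$ pixels, then
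\begin{equation}
\E_A\|(I-P_A)h\|^2=O\big((k+\log(NT))^2/B^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Generate $A$ by first choosing a random set $H$ of $N/2$ pixels, and then choosing $A$ inside its complement $\bar H$. We use $H$ to guess a center. Measure each qubit $i\in H$ with the measurement $\{2zz^\dagger\,dz\}$, where $dz$ is the uniform probability measure on unit vectors. Given the outcomes $z_i$, output the first $t$ that maximizes $\sum_{i\in H}|z_i^\dagger\phi_{t,i}|^2$. This defines operators $Q_t\ge0$ on $H$ with $\sum_tQ_t=I$.

For every $t$, we have $I-P_A\le D_{t,A}(D_{t,A}-1)/2$. The right-hand side is a sum over pairs of pixels, and a given pair in $\bar H$ lies in $A$ with probability at most $4/B^2$. Therefore,
\begin{equation} \label{pair}
\E_A(I-P_A)=\E_{H,A}\sum_tQ_t\otimes(I-P_A)\le\frac2{B^2}\,\E_H\sum_tQ_t\otimes D_{t,\bar H}^2.
\end{equation}

We bound the right-hand side through an exponential moment. Fix $s,t$ and a site $i$. Let $\nu_s=I-\phi_{s,i}\phi_{s,i}^\dagger$, define $\nu_t$ likewise, and let $\epsilon_i=1-|\phi_{s,i}^\dagger\phi_{t,i}|^2$. The eigenvalues of $\nu_s-\nu_t$ are $\pm\sqrt{\epsilon_i}$, and those of $\nu_s+\nu_t$ are $1\pm\sqrt{1-\epsilon_i}$. Since $\|\nu_tx\|\le\|\nu_sx\|+\sqrt{\epsilon_i}\|x\|$, we get
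\begin{equation}
\epsilon_i/2-\nu_s\le\nu_t\le2\nu_s+2\epsilon_i.
\end{equation}
Let $x_i(z)=z^\dagger(\nu_s-\nu_t)z$. Then $x_i(z)^2\le\epsilon_i$ and $\int2zz^\dagger x_i(z)\,dz=(\nu_s-\nu_t)/3$. Put $\mu=1/1152$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
\begin{align}
\int2zz^\dagger e^{x_i(z)/12}\,dz&\le1+\frac{\nu_s-\nu_t}{36}+\frac{\epsilon_i}{144}\le e^{\nu_s-\epsilon_i/144},\label{in}\\
e^{\mu\nu_t}&\le1+2\mu\nu_t\le e^{\nu_s+\epsilon_i/288}.\label{out}
\end{align}
The measurement outputs $t$ only if $\sum_{i\in H}x_i(z_i)\ge0$. Thus, $Q_t$ is at most the tensor product over $H$ of the left-hand sides of Eq. (\ref{in}). Using Eq. (\ref{out}) on $\bar H$,
\begin{equation}
Q_t\otimes e^{\mu D_{t,\bar H}}\le\exp\Big(-\sum_{i\in H}\frac{\epsilon_i}{144}+\sum_{i\in\bar H}\frac{\epsilon_i}{288}\Big)e^{D_{\phi_s}}.
\end{equation}
If $H$ were uniform over all subsets, the scalar factor would have mean at most $1$, because $e^{-2x}+e^x\le2$ for $0\le x\le1/288$. Conditioning on $|H|=N/2$ costs a factor of at most $N+1$. Hence,
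\begin{equation}
W:=\E_H\sum_tQ_t\otimes e^{\mu D_{t,\bar H}}\le(N+1)Te^{D_{\phi_s}},\quad\forall s.
\end{equation}
It follows that
\begin{equation}
h^\dagger Wh\le\Big(\sum_s\|W^{1/2}v_s\|\Big)^2\le(N+1)T^3e^k=:e^{\mu\Lambda/2}.
\end{equation}
Finally, $x^2\le\Lambda^2+8\mu^{-2}e^{-\mu\Lambda/2}e^{\mu x}$ for all $x\ge0$. Substituting this into Eq. (\ref{pair}) gives $\E_A\|(I-P_A)h\|^2\le2(4\Lambda^2+8\mu^{-2})/B^2$, and $\Lambda=O(k+\log(NT))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Assume $\|f\|=1$. Apply Corollary \ref{c2} with $\theta=\eta^2/(64r^2(N+1))$, and write $f=h+y$ with $h=\sum_tv_t$. (Add a zero piece if $T=0$.) Then $\|h\|\le2$, $T\le\poly(nr/\eta)$, and $k=O(\log(nr/\eta))$. Let $B$ be the least power of two exceeding $c\log_2^2(nr/\eta)/\eta$, for a large constant $c$. If $B\ge N$, take $g'=g$. Otherwise, call the supports of the $B$ nodes at distance $\log_2B$ from the root \emph{windows}. Each window is a uniformly random set of $N/B$ pixels.

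On a window $A$, the subspace $D_{t,A}\le1$ is spanned by at most $N+1$ complex product vectors. Such a vector is the value at $\zeta=\sqrt{-1}$ of a polynomial $\bigotimes_{i\in A}(a_i+\zeta b_i)$ with real $a_i,b_i$. By interpolation, it is a linear combination of the real product vectors at $\zeta=0,1,\ldots,N$. Let $P_A$ project onto the span of all these real product vectors, of which there are at most $T(N+1)^2$. Let $P$ be the tensor product of the $P_A$ over the windows, and set $g'=Pg$.

The top $\log_2B$ layers of $g$ are multilinear in the outputs of the windows. So $g'$ is obtained by applying $P_A$ to each output channel of each window, regarded as a function of the pixels in $A$. The result is a real linear combination of at most $T(N+1)^2$ fixed product functions, which one pooling node computes. Thus, $g'$ has depth $\log_2B+1$ and $\poly(nr/\eta)$ channels.

It remains to bound the error. Let $H$ be the support of a child of the root, and $x=(I-P)g$. By Eq. (\ref{cut}), $g$ has rank at most $r$ across $H$. So does $Pg$, as $P$ is a tensor product across $H$. Hence, $x$ has rank at most $2r$, and
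\begin{equation}
|f^\dagger x|\le|h^\dagger x|+|y^\dagger x|\le\big(\|(I-P)h\|+\sqrt{2r}\,\|y\|_H\big)\|x\|=:\sqrt{\eta_\pi}\,\|x\|.
\end{equation}
Consequently,
\begin{equation}
\|f-g'\|^2-\|f-g\|^2=2f^\dagger x-\|x\|^2\le\eta_\pi.
\end{equation}
Since $I-P\le\sum_A(I-P_A)$, Lemma \ref{l5} gives $\E_\pi\|(I-P)h\|^2=O(\log^2(nr/\eta)/B)\le\eta/4$. Since $H$ is a uniformly random half of the pixels, $\E_\pi\|y\|_H^4\le(N+1)\theta$. Altogether,
\begin{equation}
\E_\pi\eta_\pi\le2\cdot\eta/4+4r\sqrt{(N+1)\theta}=\eta.\qedhere
\end{equation}
\end{proof}

\begin{corollary} \label{c3}
Let $f$ be an indicator function with $\rank F_A\le\poly n$ for all regions $A$. For any $\eta\ge1/\poly\log n$, there is a ConvAC with $\poly n$ channels and depth $O(\log\log n)$ which, thresholded at $1/2$, misclassifies at most $\eta|f^{-1}(1)|$ of the $2^N$ images.
\end{corollary}

\begin{proof}
On any binary tree, if the ranks across all supports are at most $r\ge2$, then $f$ is computed exactly by a ConvAC with $r^2$ channels \cite{Gra10, Hua17}. Apply Theorem \ref{t2} with $g=f$ and accuracy $\eta/4$, and choose $\pi$ with $\eta_\pi\le\eta/4$. Each misclassified image contributes at least $1/4$ to $\|f-g'\|^2$, and $\|f\|^2=|f^{-1}(1)|$.
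\end{proof}

The error is relative to the size of the class, so the bound is meaningful however sparse $f$ is. Theorem \ref{t2} also covers a tensor train of matrix dimension $r$ that reads the pixels in random order. Indeed, such a function has rank at most $r^2$ across every interval of this order, and so is a ConvAC with $O(r^4)$ channels on the shuffled tree.

\section{Rectangular regions}

In this section, we show that no such collapse follows from the assumptions of Ref. \cite{Hua17}. These state that each row takes $\poly n$ configurations within the class, that the rank between the parts above and below a fixed row configuration is $O(1)$, and, in generalized form, that $\rank F_A\le\poly|\partial A|$ for rectangles.

\begin{theorem} \label{t3}
There is an indicator function $f$ satisfying these assumptions with the following property. On any tree, a ConvAC $g$ with $r$ channels and $\|f-g\|^2\le\|f\|^2/2$ has depth at least
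\begin{equation}
\frac{\log(n/2)}{\log(4\log_2(2r)+1)}.
\end{equation}
For $r=\poly n$, this is $\Omega(\log n/\log\log n)$.
\end{theorem}

\begin{proof}
Let $z_1,\ldots,z_n$ be the pixels on the diagonal. Set $f=1$ if all other pixels are white and $z_{2i-1}+z_{2i}+z_{2i+1}$ is even for $1\le i<n/2$. Call these triples \emph{checks}, and let $\mathcal C\subseteq\mathbb F_2^n$ be the span of their indicator vectors. As for any binary linear code, $F_A$ has $2^\lambda$ equal nonzero singular values, where $\lambda$ is the rank of the map $\mathcal C\to\mathbb F_2^n/\mathcal C$ that sets the coordinates outside $A$ to zero.

Suppose $A$ splits $s$ checks. The other checks are in the kernel of the map, so $\lambda\le s$. A rectangle meets the diagonal in an interval and splits at most two checks, so its rank is at most $4$. Each row has at most two configurations, and fixing a row only passes to a submatrix. This verifies the assumptions.

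Conversely, at least $s/2$ of the split checks have indices of the same parity. These are pairwise disjoint, and no nonempty sum of their restrictions to $A$ lies in $\mathcal C$, because an element of $\mathcal C$ is determined by its even coordinates. Thus, $\lambda\ge s/2$. If $A$ is as in Eq. (\ref{cut}), the Eckart--Young theorem forces $2^\lambda\le2r$, so $s\le2\log_2(2r)$.

Consider the checks that lie in the support of a node but not in that of any child. A random union of children splits each with probability at least $1/2$. Hence, there are at most $b=4\log_2(2r)$ of them. Consecutive checks overlap. Therefore, if the support of a node contains $M$ consecutive checks, that of some child contains $M'$ consecutive checks with $M'+1\ge(M+1)/(b+1)$. We have $M+1=n/2$ at the root and $M=0$ at a leaf, which proves the bound.
\end{proof}

\section{Discussions}

The product test was introduced in Ref. \cite{MKB05}. Harrow and Montanaro \cite{HM13} proved that $1-\delta$ and $1-\omega$ agree up to constant factors for pure states. Ref. \cite{SW22} obtained the optimal bound for $\omega\ge1/2$, and Ref. \cite{BJW26} determined the largest possible $\delta$ for every $\omega$ when the dimensions are unrestricted. None of these bounds constrains a state with $\delta\le1/2$. This is unavoidable for a dimension-free bound on $\omega$, since a maximally entangled pair has $\delta>1/2$ and $\omega=1/d$. Theorem \ref{t1} shows that a dimension-free statement holds for all $\delta$ once the product state is enlarged to a ball. In form, it is an analogue for product states of the polynomial Freiman--Ruzsa theorem \cite{GGMT25}, which our proof does not use.

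Several steps have precedents. The merging operation is modeled on the purification protocols of Refs. \cite{CEM99, CFL+23}. Commutator expansions like that in Lemma \ref{l1} are common in the study of local Hamiltonians \cite{AKL16}. The last step in the proof of Theorem \ref{t1} is a version of the postselection technique \cite{CKR09}. Corollary \ref{c2} follows the weak regularity argument of Ref. \cite{FK99}, and measuring some sites to locate the state of the others is an idea from Ref. \cite{BH16}. Theorem \ref{t3} adapts the lower bound on the rank-depth of a path \cite{DKO20}. The main new ingredient is Lemma \ref{l3}, which keeps the cost per copy bounded as the number of copies grows.

Matrix ranks have mostly been used to show that deep ConvACs are more expressive than shallow ones \cite{CSS16}, and that the pooling geometry determines which correlations they can model \cite{CS17, LYCS18}. Theorem \ref{t2} is a statement in the opposite direction. If the geometry of the network is unrelated to the target function, then at polynomial size and constant accuracy there is nothing to gain beyond $O(\log\log n)$ layers. For comparison, simply fusing consecutive layers of the binary tree saves only a constant factor in depth at polynomial cost.

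Finally, we mention some limitations. The constant $C$ is very large, and it enters the degree of the polynomial in Theorem \ref{t2}. We have not tried to optimize it. The collapsed network is approximate, and our depth bound returns to $O(\log n)$ at accuracy $1/\poly n$. We do not know whether constant depth suffices in Corollary \ref{c3}. Our proofs establish that the product states and the networks exist, and do not give efficient algorithms for finding them.

\end{document}
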